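\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dB}{\mathbb{B}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dF}{\mathbb{F}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\bY}{\mathbf{Y}}
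\newcommand{\cvgl}{\overset{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title[Arbitrarily dependent random coefficients]{Root-$n$ inference on arbitrarily dependent random coefficients in an autoregressive process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{RCAR process, Dependent coefficients, Unbiased estimation, Minimax rate, Uncertainty principle, Asymptotic normality, Test of correlation.}

\begin{abstract}
We study a first-order autoregression with Gaussian noise whose bounded coefficient follows a completely unspecified process. We first show that no smooth function of empirical moments involving finitely many lags is consistent for the mean of the coefficient, even under finite memory. We then build an instrument, depending on the whole past, which gives an exactly unbiased and square-integrable estimate of each value of the hidden coefficient. The average of an arbitrary sequence of coefficients in $[-1,1]$ is thereby estimated at the minimax rate $\sqrt{n}$. In the stationary case, with unknown noise variance and mixing coefficients, the mean and the first autocovariance of the coefficient have asymptotically normal estimates at rate $\sqrt{n}$ as soon as the observed process is integrable. So do all joint moments under further integrability. This yields a test of correlation at any lag which needs no model for the coefficient, under either hypothesis.
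\end{abstract}

\maketitle

\noindent\textbf{Notations and conventions.} We write $\zeta$ for a standard Gaussian variable, $\varphi$ for its density and $H_j$ for the monic Hermite polynomial of degree $j$. The Fourier transform is $\wh f(u)=\int f(x)e^{-iux}dx$. For a real sequence $y=(y_0,y_1,\dots)$, we set
$$
y^{(k)}=(y_k,y_{k+1},\dots),\qquad y'=y^{(1)},\qquad N(y)=\sup_{k\geq0}2^{-k}|y_k|,
$$
and $\Omega=\{N<\infty\}$. All functions are Borel. The letter $C$ denotes a finite constant which may change from line to line, and which depends neither on the sample size nor on time.

\section{Introduction and Motivations}

Consider the process
\begin{equation}\label{AR}
X_t=\theta_tX_{t-1}+\veps_t,
\end{equation}
where the sequence $\Theta=(\theta_t)$ is unobserved and independent of the noise. When the $\theta_t$ are i.i.d., this is the RCAR(1) model of And\v{e}l \cite{Andel} and Nicholls and Quinn \cite{NQ}. Their mean $\theta$ is then estimated at rate $\sqrt n$ by least squares or quasi-likelihood, see Aue and Horv\'ath \cite{AH}. Pro\"ia and Soltane \cite{PS1} showed how much this depends on independence: least squares lose their consistency when $\Theta$ is a moving average of order one. For that model they obtained consistent estimates and a test of correlation, with a limit theory requiring fourth moments of $X_t$. In \cite{PS2} they extend the inconsistency to higher orders, call for estimates and tests that withstand serial correlation, and expect infinite memory to be much harder.

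Behind these works lies a general question. \emph{Can the mean and the correlations of the coefficient be estimated at the usual rate when nothing is known about its dynamics?} Stationary solutions for general $\Theta$ go back to Brandt \cite{Brandt} and Tj{\o}stheim \cite{Tjo}. However, the root-$n$ results that we know either specify the dynamics, like \cite{PS1} or the Markov regimes of Douc \textit{et al.} \cite{DMR}, or require some regularity of the path $t\mapsto\theta_t$, like the estimation of integrated parameters by Mies \cite{Mies}. There are also reasons to expect a negative answer. The ratio $X_t/X_{t-1}=\theta_t+\veps_t/X_{t-1}$ is not integrable, and weighting it creates a bias because $X_{t-1}$ carries information on $\theta_t$. In correlated random coefficient panels, the same obstruction leads to a singular information bound and to rates slower than $\sqrt n$, as shown by Graham and Powell \cite{GP}.

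We prove that the answer is positive for Gaussian noise and bounded coefficients. Section \ref{SecLag} shows that the obstruction is real as long as finitely many lags are used. Section \ref{SecUnb} contains our main result, namely that it disappears when the whole past is used. In Section \ref{SecTest} we treat an unknown noise variance, establish asymptotic normality and derive the test. The proofs are gathered in Section \ref{SecProofs}. Each statement specifies which of the following hypotheses it uses.
\begin{enumerate}[(H$_1$)]
\item The $\veps_t$, $t\geq1$, are i.i.d. $\cN(0,\sigma^2)$ with $\sigma>0$, and independent of $(X_0,\Theta)$.
\item $|\theta_t|\leq K$ for all $t$, where $K\geq1$ is known.
\item $\Theta=(\theta_t)_{t\in\dZ}$ is strictly stationary and ergodic, with $\dE[\ln|\theta_0|]<0$, and independent of the i.i.d. noise $(\veps_t)_{t\in\dZ}$. The process is the stationary solution $X_t=\veps_t+\sum_{k\geq1}\theta_t\cdots\theta_{t-k+1}\,\veps_{t-k}$ of \cite{Brandt}, and $\dE|X_0|<\infty$.
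\item A constant $L$ is known such that $1/L\leq\sigma\leq L$ and $\dE|X_0|\leq L$.
\item The strong mixing coefficients of $\Theta$ are summable.
\end{enumerate}

\begin{rem}
Under (H$_1$)--(H$_2$), $\Theta$ may be any bounded deterministic sequence. Under (H$_3$), the coefficient may have infinite memory and exceed $1$, and $X_t$ may have infinite variance. Our hypotheses are much weaker than those of \cite{PS1} on the dependence, and stronger in that the noise is Gaussian and the coefficient bounded.
\end{rem}

\begin{rem}
Gaussian noise is not the easy case. If a centered noise has a characteristic function vanishing at some real $u$, as a uniform one does, then $(1-\cos(uX_{t-1}))X_t/X_{t-1}$ is unbiased for $\theta_t$. The next section rules out any such formula under (H$_1$).
\end{rem}

\section{Finitely many lags and Lack of consistency}\label{SecLag}

In this section $\sigma=1$. Fix $m\geq1$ and $0<b<1/4$. Let $\cC$ be the class of models satisfying (H$_1$) and (H$_3$) in which $\Theta$ is finitely dependent and $|\theta_t|\leq b$. The subscript $0$ in $\dP_0$, $\dE_0$ and $\mathrm{Var}_0$ refers to $\Theta\equiv0$. For a function $f$ on $\dR^{m+1}$, put
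$$
\langle f\rangle_n=\frac1{n-m+1}\sum_{t=m}^nf(X_t,\dots,X_{t-m}).
$$

\begin{thm}\label{ThmLag}
\textnormal{(i)} Let $f$ be vector-valued and square-integrable under $\dP_0$, and let $\Phi$ be continuously differentiable near $\dE_0[f]$. There is a model in $\cC$ under which $\Phi(\langle f\rangle_n)$ does not converge in probability to $\dE[\theta_0]$.

\textnormal{(ii)} Let $f_n$ be real-valued and square-integrable under $\dP_0$. If $\dE[\langle f_n\rangle_n]\to\dE[\theta_0]$ under every model of $\cC$, then $n\,\mathrm{Var}_0(\langle f_n\rangle_n)\to\infty$.
\end{thm}
\begin{proof}
Given in Section \ref{PrLag}.
\end{proof}

\begin{rem}
Part (i) covers least squares, their versions with a fixed weight function, and the corrected Yule--Walker estimate of \cite{PS1} outside of its model. Part (ii) shows that trimming or smoothing the ratio at a level depending on $n$ cannot restore the parametric rate.
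\end{rem}

\section{Unbiased estimation of the coefficients}\label{SecUnb}

Here $\sigma$ is known. We denote the past of the process and its observable version by
$$
\bX_t=(X_t,X_{t-1},X_{t-2},\dots)\qquad\text{and}\qquad\tX_t=(X_t,\dots,X_1,X_0,X_0,\dots).
$$
Our first result is nonasymptotic and requires no stationarity.

\begin{thm}\label{ThmRisk}
There exist a function $Z$ on $\Omega$ and a constant $C$, depending only on $K$, with the following property. Under (H$_1$)--(H$_2$), the instrument $Z_t=\sigma^{-1}Z(\tX_t/\sigma)$ satisfies, for all $n\geq1$,
\begin{multline*}
\dE\Big[\Big(\sum_{t=1}^n(Z_{t-1}X_t-\theta_t)\Big)^2\Big]+\dE\Big[\Big(\sum_{t=2}^n(Z_{t-2}X_t-\theta_t\theta_{t-1})\Big)^2\Big]\\
\leq C\Big(n+\frac{\dE|X_0|}{\sigma}+\frac1\sigma\sum_{t=1}^n\dE\big[(|\theta_t|-1)_+|X_{t-1}|\big]\Big).
\end{multline*}
\end{thm}

The last sum vanishes when $|\theta_t|\leq1$. Hence, with $n$ observations and $n$ free parameters, unit roots included, the average coefficient is estimated at the same rate as a constant one.

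\begin{cor}\label{CorMinimax}
Let (H$_1$) hold with $X_0=0$. There are absolute constants $0<c<C$ such that, for all $n\geq1$,
$$
\frac cn\leq\inf_{\wh\theta_n}\ \sup_{(\theta_1,\dots,\theta_n)\in[-1,1]^n}\dE\Big[\Big(\wh\theta_n-\frac1n\sum_{t=1}^n\theta_t\Big)^2\Big]\leq\frac Cn,
$$
where the infimum runs over all functions of $X_1,\dots,X_n$.
\end{cor}
\begin{proof}
Both statements are established in Section \ref{PrRisk}.
\end{proof}

In the stationary case the bias is exactly zero, and the construction extends to every monomial in the coefficients. For $\mu=(j_0,\dots,j_h)\in\dN^{h+1}$, write
$$
\theta_t^{\,\mu}=\theta_t^{\,j_0}\,\theta_{t-1}^{\,j_1}\cdots\theta_{t-h}^{\,j_h}\qquad\text{and}\qquad|\mu|=j_0+\dots+j_h.
$$
We call $\mu$ \emph{admissible} if $\mu=(1)$, or $\mu=(1,1)$, or $\dE|X_0|^{2|\mu|+1}<\infty$. Let $\cF_t$ be generated by the whole sequence $\Theta$ and by the $X_u$, $u\leq t$.

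\begin{thm}\label{ThmUnb}
For every $\mu$ there is a function $\Psi_\mu$ on $\Omega$, depending only on $K$ and $\mu$, with the following property. If (H$_1$)--(H$_3$) hold and $\mu$ is admissible, then $\xi_t^\mu=\Psi_\mu(\bX_t/\sigma)-\theta_t^{\,\mu}$ satisfies
\begin{equation}\label{Mix}
\big\|\dE[\xi^\mu_t\,|\,\cF_{t-k}]\big\|_2\leq C\,2^{-k}\qquad(k\geq0).
\end{equation}
In particular, $\Psi_\mu(\bX_t/\sigma)$ is square-integrable and
$$
\dE[\Psi_\mu(\bX_t/\sigma)\,|\,\Theta]=\theta_t^{\,\mu}\quad\textnormal{a.s.}
$$
\end{thm}
\begin{proof}
Given in Section \ref{PrUnb}.
\end{proof}

\begin{rem}
The mechanism is as follows, for $\sigma=1$. Take $\kappa$ with $\kappa(0)=1$ and no frequency in $[-1,1]$. The instrument $(1-\kappa(UX_t))/X_t$ has a variance of order $U$ and leaves a bias of order $e^{-U^2/2}$. Letting $U$ grow with $n$ gives the error $(\ln n)^{1/4}/\sqrt n$, in line with Theorem \ref{ThmLag}. To remove the bias instead, we need a function vanishing near $X_t=0$ and having the same expectation as $\kappa(UX_t)$ for every $\Theta$. We obtain it by trading high frequencies in $X_t$ for large values of $X_{t-1}$. This raises the same problem one lag earlier, with a much smaller amplitude, and the resulting infinite regression converges.
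\end{rem}

\section{Asymptotic normality and a test of correlation}\label{SecTest}

We no longer assume that $\sigma$ is known. Fix a finite set $\cM$ of admissible multi-indices. Sections \ref{PrUnb} and \ref{PrCLT} provide the functions $\Psi_\mu$ and an estimating function $\Psi_*$ for $\sigma$, all depending only on $K$, $L$ and $\cM$. For $v>0$, set
$$
A_{\mu,n}(v)=\frac1n\sum_{t=2}^n\Psi_\mu(\tX_t/v)\qquad\text{and}\qquad B_n(v)=\frac1n\sum_{t=2}^n\Psi_*(\tX_t/v).
$$
Let $\bar v_n$ be the smallest minimizer of $|B_n|$ on the grid $(L^{-1}+n^{-1/2}\,\dN)\cap[L^{-1},L]$, and let $\bar v_n^+=\bar v_n+n^{-1/2}$. We estimate $m_\mu=\dE[\theta_0^{\,\mu}]$ by
\begin{equation}\label{Est}
\wh m_{\mu,n}=A_{\mu,n}(\bar v_n)-B_n(\bar v_n)\,\frac{A_{\mu,n}(\bar v_n^+)-A_{\mu,n}(\bar v_n)}{B_n(\bar v_n^+)-B_n(\bar v_n)},
\end{equation}
the fraction being $0$ if its denominator vanishes.

\begin{thm}\label{ThmCLT}
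Under (H$_1$)--(H$_4$), there is a covariance matrix $\Sigma$ such that
$$
\sqrt n\,\Big(\wh m_{\mu,n}-\frac1n\sum_{t=1}^n\theta_t^{\,\mu}\Big)_{\mu\in\cM}\cvgl\cN(0,\Sigma).
$$
In particular $\wh m_{\mu,n}\to m_\mu$ in probability. If (H$_5$) is added, then
$$
\sqrt n\,(\wh m_{\mu,n}-m_\mu)_{\mu\in\cM}\cvgl\cN(0,\Sigma+\Sigma_\Theta),
$$
where $\Sigma_\Theta$ is the long-run covariance of $(\theta_t^{\,\mu})_{\mu\in\cM}$.
\end{thm}
\begin{proof}
Given in Section \ref{PrCLT}.
\end{proof}

\begin{rem}
A bounded process is determined by its joint moments. Among the models satisfying (H$_1$)--(H$_3$) in which $X_0$ has all its moments, the law of $(X_t)$ therefore determines the entire law of $\Theta$.
\end{rem}

Let $\theta=\dE[\theta_0]$ and let $\gamma$ be the autocovariance function of $\Theta$. For $h\geq1$, we test
$$
\cH_0:\ \gamma(h)=0\qquad\text{against}\qquad\cH_1:\ \gamma(h)\neq0.
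$$
Let $\mu_h=(1,0,\dots,0,1)$ correspond to $\theta_t\theta_{t-h}$, and estimate $\gamma(h)$ by $\wh m_{\mu_h,n}-\wh m_{(1),n}^{\,2}$. To avoid estimating a variance, we use batches as in Ibragimov and M\"uller \cite{IM}. Fix $\ell\geq2$, put $n'=\lfloor n/\ell\rfloor$, and let $\wh\gamma^{\,(i)}$ be the estimate computed from $X_{(i-1)n'},\dots,X_{in'}$. Denote by $\bar\gamma_n$ the mean of these $\ell$ values and put $s_n^2=(\ell-1)^{-1}\sum_i(\wh\gamma^{\,(i)}-\bar\gamma_n)^2$.

\begin{thm}\label{ThmTest}
Let (H$_1$)--(H$_5$) hold with $\gamma(0)>0$. If $h\geq2$, suppose also that $\dE|X_0|^5<\infty$. Then
$$
\sqrt\ell\ \frac{\bar\gamma_n-\gamma(h)}{s_n}\cvgl t_{\ell-1},
$$
the Student distribution with $\ell-1$ degrees of freedom, and $s_n=O_\dP(n^{-1/2})$. Comparing $\sqrt\ell\,|\bar\gamma_n|/s_n$ with a Student quantile thus gives a test of exact asymptotic level, whose statistic diverges at rate $\sqrt n$ under $\cH_1$.
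\end{thm}
\begin{proof}
Given in Section \ref{PrTest}.
\end{proof}

For $h=1$ this is the testing problem of \cite{PS1}, with no model for $\Theta$ and one moment of $X_t$ instead of four. We close with the limits of our results. The construction is explicit, but its constants are very large: it settles what is achievable and is not meant for direct numerical use. We make no claim of efficiency. We do not know whether the first moment is necessary when $K>1$, nor whether the results extend to unbounded coefficients or to higher-order autoregressions.

\section{Proofs of the main results}\label{SecProofs}

The facts on Hermite polynomials that we use are listed in the Appendix. By scaling, we take $\sigma=1$ unless otherwise stated.

\subsection{Proof of Theorem \ref{ThmLag}}\label{PrLag}

We reduce both statements to the nonexistence of an unbiased estimate. A reduction of this kind is used for panels by Lee \cite{Lee}. For $a\in[-b,b]^k$, let $\dP_a$ be the law of the process when $\theta_t=a_t$ for $1\leq t\leq k$ and $\theta_t=0$ otherwise. Its density with respect to $\dP_0$ is $\Lambda_k$, where
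$$
\Lambda_t=\exp\sum_{i=1}^t\big(a_iX_{i-1}X_i-a_i^2X_{i-1}^2/2\big).
$$
This is a $\dP_0$--martingale, square-integrable because $b<1/4$.

\begin{lem}\label{LemOdd}
Let $g(X_1,\dots,X_k)\in L^p(\dP_0)$ for some $p>1$. If $\dE_a[g]=0$ for all $a$ near $0$ in $\dR^k$, then $g(-x)=-g(x)$ a.e.
\end{lem}
\begin{proof}
Every $\dP_a$ is symmetric, so it is enough to show that an even $g$ vanishes. For $k=1$, $X_1$ is $\cN(0,1+a_1^2)$. The Laplace transform of $g(\sqrt u)/\sqrt u$ thus vanishes on an interval, and $g=0$. For $k\geq2$, put $g_j=\dE_0[H_j(X_k)g\,|\,X_1,\dots,X_{k-1}]$. Differentiating $j$ times at $a_k=0$, which H\"older's inequality permits for small $a$, gives $\dE_{(a_1,\dots,a_{k-1})}[X_{k-1}^jg_j]=0$. The function $x_{k-1}^jg_j$ is even and lies in $L^{p'}$ for $1<p'<p$. By induction $g_j=0$ for all $j$, whence $g=0$.
\end{proof}

Write $f_{[t]}=f(X_t,\dots,X_{t-m})$ and $I_f(a)=\sum_{t=1}^{k+m}(\dE_a[f_{[t]}]-\dE_0[f])$. Mark the integers independently with probability $p$, and keep the marks having no other mark within distance $k+m$. Copy $a$ on the $k$ sites following each kept mark, and put $\theta_t=0$ elsewhere. This defines a model of $\cC$ in which each window is affected by at most one copy. With $\pi=p(1-p)^{2(k+m)}$, we get
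\begin{equation}\label{Patch}
\dE[\theta_0]=\pi\sum_ia_i\qquad\text{and}\qquad\dE[f]=\dE_0[f]+\pi I_f(a).
\end{equation}
For a real $f$, set
$$
D_t(f)=\sum_{u=t}^{t+m}\big(\dE_0[f_{[u]}\,|\,\cF_t]-\dE_0[f_{[u]}\,|\,\cF_{t-1}]\big),
$$
which is a function of $X_{t-m},\dots,X_t$. By orthogonality of martingale increments,
\begin{equation}\label{VarD}
\mathrm{Var}_0\Big(\sum_{t=m}^nf_{[t]}\Big)\geq(n-2m+1)\,\dE_0[D_0(f)^2]
\end{equation}
and
\begin{equation}\label{If}
I_f(a)=\sum_{t=1}^k\dE_0[(\Lambda_t-\Lambda_{t-1})D_t(f)]=\sum_{t=1}^k\dE_0[\Lambda_tD_t(f)].
\end{equation}

Suppose that (ii) fails. By \eqref{Patch} and \eqref{VarD}, along a subsequence, $D_0(f_n)$ is bounded in $L^2(\dP_0)$ and $I_{f_n}(a)\to\sum_ia_i$ for every $a$. Suppose that (i) fails. The ergodic theorem gives $\Phi(\dE_0[f]+\pi I_f(a))=\pi\sum_ia_i$ for small $\pi$. Differentiating at $\pi=0$, we see that the constant sequence $f_n=\nabla\Phi(\dE_0[f])\cdot f$ has the same two properties.

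In both cases, let $D$ be a weak limit point of $D_{m+1}(f_n)$. It is a square-integrable function of $X_1,\dots,X_{m+1}$. Subtracting \eqref{If} for $k=m$ from \eqref{If} for $k=m+1$ gives $\dE_a[D]=a_{m+1}$. We differentiate at $a_{m+1}=0$ and find $\dE_{(a_1,\dots,a_m)}[X_mg-1]=0$, where $g=\dE_0[X_{m+1}D\,|\,X_1,\dots,X_m]\in L^2(\dP_0)$. Lemma \ref{LemOdd} yields $g(x)-g(-x)=2/x_m$. This function is not in $L^2(\dP_0)$, a contradiction. \qed

\subsection{Moving a function away from the origin}\label{PrCore}

This section is the core of the paper. On $\Omega$, define
$$
\Delta(y)=(|y_0|-K|y_1|)_+,\qquad\cE(y)=\sum_{k\geq0}8^{-k}\Delta(y^{(k)})^2,\qquad W_q=e^{\cE/q}.
$$
We will often use the relations
\begin{equation}\label{Elem}
\begin{gathered}
N(y')\leq2N(y),\qquad N(y)\leq KN(y')+\Delta(y),\\
\cE\leq2N^2,\qquad\cE(y)=\Delta(y)^2+\cE(y')/8.
\end{gathered}
\end{equation}
One step of \eqref{AR} with coefficient $a$ acts by $P_af(z)=\dE[f(az_0+\zeta,z)]$, for $z\in\Omega$. We measure what remains of $f$ after $k$ arbitrary steps by
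$$
[f]_{0,q}=\sup_\Omega|f|/W_q\qquad\text{and}\qquad[f]_{k,q}=\sup_{|a|\leq K}[P_af]_{k-1,8q}.
$$
For $|a|\leq K$ we have $\Delta(az_0+\zeta,z)\leq|\zeta|$, hence $P_aW_q\leq e^{2/q}W_{8q}$ when $q\geq4$. It follows that
\begin{equation}\label{Cont}
[f]_{k,q}\leq2\,[f]_{0,q}.
\end{equation}

Given $q\geq4$ and $r\geq1$, let $s(z)$ be the smallest number of the form $2^iq^4r$, $i\in\dN$, which is at least $N(z)$. Put $U(z)=q^7s(z)$, and note that
\begin{equation}\label{Scale}
q^4r\leq s(z)\leq q^4r+2N(z).
\end{equation}
Let $\dF=\dF_{q,r}$ be the space of functions $\rho$ on $\Omega$ such that, for every $z$, the function $\rho(\cdot,z)$ lies in $L^2(\dR)$ and has a Fourier transform vanishing on $[-U(z),U(z)]$, and such that
$$
\|\rho\|_\dF=\sup_z\,e^{-q^5s(z)^2}\|\rho(\cdot,z)\|_{L^2(\dR)}<\infty.
$$
Finally, a function is \emph{$k$--local} if it depends on $y$ only through $y_0,\dots,y_k$ and $N(y^{(k+1)})$. It is then also $(k+1)$--local.

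\begin{prop}\label{PropV}
There is $q_0=q_0(K)$ such that, for $q\geq q_0$ and $r=1$, there exists a linear operator $V$ on $\dF$ satisfying, whenever $\|\rho\|_\dF\leq1$,
\begin{enumerate}[(i)]
\item $V\rho=0$ on $\{|y_0|\leq q\}$ and $|V\rho|\leq W_q/q$,
\item $[V\rho-\rho]_{k,q}\leq2^{-k}/q$ for all $k\geq1$.
\end{enumerate}
Moreover, $|V\rho-V^m\rho|\leq2^{-m}W_q$ for some linear operators $V^m$, $m\geq0$, which satisfy (i) and preserve $k$--locality for $k>m$.
\end{prop}

Superscripts $m$ on operators are indices, not powers. We need two lemmas. The first one rests on Nazarov's uncertainty principle \cite{Naz}: for an absolute constant $A$, all $g\in L^2(\dR)$ and all sets $E,F$ of finite measure,
$$
\|g\|_2^2\leq Ae^{A|E||F|}\Big(\int_{E^c}|g|^2+\int_{F^c}|\wh g|^2\Big).
$$

\begin{lem}\label{LemExt}
There is an absolute constant $C_0$ with the following property. For $b,U\geq1$, every bounded $f$ on $[-b,b]$ has an extension $\bar f$ to $\dR$, linear in $f$, whose Fourier transform vanishes on $[-U,U]$ and such that
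$$
\|\bar f\|_2+\|\bar f\|_\infty\leq e^{C_0bU}\|f\|_\infty.
$$
\end{lem}
\begin{proof}
Let $\Pi$ be the orthogonal projection on the functions with spectrum in $[-U,U]$, and $E=[-b,b]$. On the range of $\Pi$, the self-adjoint operator $g\mapsto\Pi(g1_{E^c})$ is bounded below by $A^{-1}e^{-4AbU}$. Hence there is a unique $g$ in this range with $\Pi(g1_{E^c})=\Pi(f1_E)$. It satisfies $\|g\|_2\leq Ae^{4AbU}\sqrt{2b}\,\|f\|_\infty$ and $\|g\|_\infty\leq\sqrt U\|g\|_2$. Take $\bar f=f1_E-g1_{E^c}$.
\end{proof}

The value $g(x)$ is continuous in $x$ and is a bounded linear form in $f\in L^2(E)$. The extension therefore preserves joint measurability in additional variables. For the second lemma, put
$$
\Upsilon_{q,r}=\exp(q^{13}r^2-q^5rN)\,W_q.
$$

\begin{lem}\label{LemQ}
There is $q_0=q_0(K)$ such that, for all $q\geq q_0$, $r\geq1$ and $m\geq0$, there exists a linear operator $Q^m=Q^m_{q,r}$ on the bounded functions vanishing outside $\{N\leq r\}$ which satisfies, whenever $\|h\|_\infty\leq1$,
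\begin{enumerate}[(a)]
\item $Q^mh=0$ on $\{|y_0|\leq qr\}$ and $|Q^mh|\leq\Upsilon_{q,r}$,
\item $[Q^mh-h]_{k,q}\leq2^{1-k}\exp(q^{13}r^2)$ for $0\leq k\leq m$,
\item $|Q^{m+1}h-Q^mh|\leq2^{-m}\,\Upsilon_{q,r}$,
\item $Q^m$ preserves $k$--locality for $k\geq m$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $Q^0=0$. Suppose that $Q^m$ satisfies (a), (b) and (d) for all $q\geq q_0$ and $r\geq1$. We fix $q$ and $r$, and build $Q^{m+1}_{q,r}$. Finitely many inequalities below require $q_0$ to be large. None of these requirements involves $m$ or $r$.

Put $\delta=\exp(-q^{13}r^2)$, and let $\dB$ be the Banach space of functions with finite norm $\|f\|_\dB=\sup|f|/w$, where
$$
w(y)=\exp\Big(\frac{\Delta(y)^2}{2q}+\frac{\cE(y')}{8q}-q^9rN(y')\Big).
$$

\emph{Step 1. Extension.} For $f\in\dB$, let $Rf(\cdot,y')$ be the extension of the restriction of $f(\cdot,y')$ to $[-qr,qr]$ given by Lemma \ref{LemExt} with $U=U(y')$. On this interval, $\Delta\leq qr$. Writing $s=s(y')$, the $L^2$ and uniform norms of $Rf(\cdot,y')$ are thus at most
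\begin{equation}\label{Rf}
\|f\|_\dB\exp\Big(C_0q^8rs+\frac{qr^2}2+\frac{\cE(y')}{8q}-q^9rN(y')\Big).
\end{equation}
Since $r\leq q^{-4}s$ and $\cE(y')\leq2s^2$, the exponent is at most $(C_0q^4+1)s^2\leq q^5s^2$. Hence
\begin{equation}\label{NormR}
\|Rf\|_\dF\leq\|f\|_\dB.
\end{equation}
The function $f-Rf$ vanishes on $\{|y_0|\leq qr\}$. By \eqref{Scale} and \eqref{Rf},
$$
|f-Rf|(y)\leq2\|f\|_\dB\exp\Big(C_0q^{12}r^2+\frac{qr^2}2+2C_0q^8rN(y')\Big)\,w(y).
$$
We have $q^9-2C_0q^8\geq Kq^5$, and \eqref{Elem} gives
$$
-Kq^5rN(y')\leq-q^5rN(y)+q^5r\Delta(y)\leq-q^5rN(y)+\frac{\Delta(y)^2}{2q}+\frac{q^{11}r^2}2.
$$
With $C_1=C_0+2$, we conclude that
\begin{equation}\label{ImR}
|f-Rf|\leq\|f\|_\dB\,\exp(C_1q^{12}r^2-q^5rN)\,W_q.
\end{equation}

\emph{Step 2. Trading high frequencies for large values of the next lag.} Let $\|\rho\|_\dF\leq1$. The function
$$
x\mapsto\dE[\rho(x+\zeta,z)]=\frac1{2\pi}\int\wh\rho(u,z)\,e^{-u^2/2}e^{iux}\,du
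$$
is entire. Write it as $\sum_jc_j(z)x^j$. The Cauchy--Schwarz inequality, Plancherel's identity and the bound
$$
\int_{|u|>U}u^{2j}e^{-u^2}du\leq e^{-U^2/2}\sqrt{2\pi}\,2^jj!
$$
give $|c_j(z)|\leq\|\rho(\cdot,z)\|_2\,e^{-U(z)^2/4}\,2^{j/2}/\sqrt{j!}$. For $s\in\{2^iq^4r:i\in\dN\}$ and $j\geq0$, set
$$
h_{s,j}(z)=z_0^{\,j}\,c_j(z)\,1_{\{s(z)=s\}}.
$$
This function vanishes outside $\{N\leq s\}$. Moreover
\begin{equation}\label{hsj}
P_a\rho=\sum_{s,j}a^jh_{s,j}\qquad\text{and}\qquad\|h_{s,j}\|_\infty\leq e^{(q^5-q^{14}/4)s^2}\,\frac{(\sqrt2\,s)^j}{\sqrt{j!}}.
\end{equation}
We now apply the induction hypothesis one lag earlier, and define
$$
S^m\rho(y)=\sum_{s,j}\frac{H_j(y_0)}{y_1^{\,j}}\,\big(Q^m_{8q,s}h_{s,j}\big)(y').
$$
In accordance with (a), the term $(s,j)$ is zero unless $|y_1|>8qs$. In that case \eqref{A2} and $|y_0|\leq K|y_1|+\Delta(y)$ give
$$
s^j\,\frac{|H_j(y_0)|}{|y_1|^j}\leq\Big(Ks+\frac{\Delta(y)+\sqrt j}{8q}\Big)^j.
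$$
By \eqref{A4}, it follows that
$$
\sum_j\frac{(\sqrt2\,s)^j}{\sqrt{j!}}\,\frac{|H_j(y_0)|}{|y_1|^j}\leq4\exp\Big(16K^2s^2+\frac{\Delta(y)^2}{2q}\Big).
$$
The gain due to high frequencies dominates all the costs. Indeed, for $q_0$ large,
\begin{equation}\label{Gain}
\sum_s4\exp\Big(\Big(q^5+16K^2+(8q)^{13}-\frac{q^{14}}4\Big)s^2\Big)\leq\sum_s4e^{-q^{13}s^2}\leq\delta.
\end{equation}
Using (a), \eqref{hsj} and $(8q)^5s\geq q^9r$, we see that the series defining $S^m\rho$ is absolutely bounded by $\delta w$. For a general $\rho\in\dF$, this reads
\begin{equation}\label{NormS}
\|S^m\rho\|_\dB\leq\delta\,\|\rho\|_\dF.
\end{equation}
We may integrate term by term. Since $\dE[H_j(az_0+\zeta)]=a^jz_0^j$,
$$
P_a(S^m\rho-\rho)=\sum_{s,j}a^j\big(Q^m_{8q,s}h_{s,j}-h_{s,j}\big).
$$
We apply (b) to each term and sum with \eqref{hsj}, \eqref{A3} and \eqref{Gain}. This gives
\begin{equation}\label{NullS}
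[S^m\rho-\rho]_{k,q}\leq2^{2-k}\,\delta\,\|\rho\|_\dF\qquad(1\leq k\leq m+1).
\end{equation}

\emph{Step 3. Iteration.} By \eqref{NormR} and \eqref{NormS}, $S^mR$ has norm at most $\delta\leq1/4$ on $\dB$. Thus $T^m=(I-S^mR)^{-1}$ exists and has norm at most $2$. Put $J^m=(I-R)T^m$. From $T^mf=f+S^mRT^mf$, we obtain
\begin{equation}\label{Jf}
J^mf-f=(S^m-I)\,RT^mf.
\end{equation}
If $|h|\leq1$ and $h$ vanishes outside $\{N\leq r\}$, then $\|h\|_\dB\leq\exp(2q^9r^2)$. We set $Q^{m+1}h=J^mh$.

Property (a) follows from Step 1, because $2\exp(2q^9r^2+C_1q^{12}r^2)\leq\exp(q^{13}r^2)$. It implies (b) for $k=0$. For $1\leq k\leq m+1$, (b) follows from \eqref{Jf}, \eqref{NullS} and \eqref{NormR}. The operator $R$ preserves $k$--locality for all $k$, and $S^m$ does so for $k\geq m+1$ by the induction hypothesis. Summing the Neumann series proves (d). The operators are now defined for all $m$.

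\emph{Step 4. Convergence.} For $m=0$, (c) follows from (a). Suppose that it holds at rank $m$ for all $q$ and $r$. The proof of \eqref{NormS}, applied to $Q^{m+1}-Q^m$, and the resolvent identity give
\begin{equation}\label{Diff}
\|S^{m+1}-S^m\|_{\dF\to\dB}\leq2^{-m}\delta\qquad\text{and}\qquad\|T^{m+1}-T^m\|_{\dB\to\dB}\leq2^{2-m}\delta.
\end{equation}
Together with \eqref{ImR}, this yields $|Q^{m+2}h-Q^{m+1}h|\leq2^{1-m}\delta\,\Upsilon_{q,r}$, hence (c) at rank $m+1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropV}]
Take $r=1$ and $V^m=J^mS^m$. By \eqref{ImR}, \eqref{NormS} and \eqref{Diff},
$$
|V^m\rho|\leq2\delta e^{C_1q^{12}}W_q\qquad\text{and}\qquad|V^{m+1}\rho-V^m\rho|\leq3\cdot2^{-m}\delta e^{C_1q^{12}}W_q.
$$
Since $\delta=e^{-q^{13}}$, the limit $V\rho=\lim V^m\rho$ exists, and (i) and the last assertion hold for $q_0$ large. By \eqref{Jf}, $V^m\rho-\rho=(S^m-I)\wt\rho$, where $\wt\rho=\rho+RT^mS^m\rho$ satisfies $\|\wt\rho\|_\dF\leq2$. Then \eqref{NullS} gives $[V^m\rho-\rho]_{k,q}\leq2^{3-k}\delta$ for $1\leq k\leq m+1$. Letting $m\to\infty$ and using \eqref{Cont}, we get (ii).
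\end{proof}

\subsection{Proof of Theorem \ref{ThmUnb}}\label{PrUnb}

From now on $r=1$, so that $q^{11}\leq U(z)\leq C(1+N(z))$, and constants $C$ may depend on $q$. We record two consequences of \eqref{AR}. First, $\Delta(\bX_t)\leq|\veps_t|$, so that
\begin{equation}\label{Wmom}
\cE(\bX_t)\leq\sum_{k\geq0}8^{-k}\veps_{t-k}^2\qquad\text{and}\qquad\dE[W_q(\bX_t)^p]\leq2\quad\text{if }q\geq4p.
\end{equation}
Second, $\Theta$ is measurable with respect to every $\cF_t$, so that
\begin{equation}\label{Cond}
\big|\dE[f(\bX_t)\,|\,\cF_{t-k}]\big|=\big|P_{\theta_{t-k+1}}\cdots P_{\theta_t}f(\bX_{t-k})\big|\leq[f]_{k,q}\,W_q(\bX_{t-k}).
\end{equation}
Since $K\geq1$, we have $\cE(\tX_0)=0$. Both relations therefore also hold for $\tX_t$ under (H$_1$)--(H$_2$) alone, with $k<t$ in \eqref{Wmom} and $k\leq t$ in \eqref{Cond}. Under (H$_3$), $\|N(\bX_t)\|_p\leq2\|X_0\|_p$ for $p\geq1$, and in particular $\bX_t\in\Omega$ a.s.

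\emph{Construction.} Let $d\geq1$ bound the degrees of the multi-indices under consideration. Choose a smooth $\phi$ with compact support in $(1,2)$ such that $\int\phi=1$ and $\int u^i\phi(u)\,du=0$ for $1\leq i\leq d$. Then $\kappa(x)=\int\cos(ux)\phi(u)\,du$ is a Schwartz function with no frequency in $[-1,1]$, and $|1-\kappa(x)|\leq C|x|^i$ for $0\leq i\leq d$.

Start from $\Psi_\varnothing=1$. For $\mu=(j,\mu')$, define
\begin{gather*}
\rho_\mu(y)=\Psi_{\mu'}(y)\,\kappa(U(y')y_0),\qquad\nu_\mu=V\rho_\mu-\rho_\mu,\\
Z_\mu(y)=\frac{\Psi_{\mu'}(y)+\nu_\mu(y)}{y_0^{\,j}},\qquad\Psi_\mu(y)=H_j(y_0)\,Z_\mu(y').
\end{gather*}
The numerator of $Z_\mu$ vanishes at $y_0=0$, where we put $Z_\mu=0$. We write $Z=Z_{(1)}$. We make one exception: for $\mu=(1,1)$, $\Psi_{(1)}$ is already divisible by $y_0$, and we take $\nu_\mu=0$ and $Z_\mu(y)=Z(y')$.

Apart from this exception, as soon as $\rho_\mu\in\dF$, Proposition \ref{PropV}(i) gives
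\begin{equation}\label{Zmu}
|y_0^{\,j-i}Z_\mu(y)|\leq C\big(U(y')^i\,|\Psi_{\mu'}(y)|+W_q(y)\big)\qquad(0\leq i\leq j).
\end{equation}
By induction on the length $l$ of $\mu$, both $|Z_\mu|$ and $|\Psi_\mu|$ are then bounded by a function of the form
\begin{equation}\label{Env}
\Gamma(y)=C\,(1+N(y))^C\sum_{i=0}^lW_q(y^{(i)}).
\end{equation}
By \eqref{Elem}, $\Gamma\leq Ce^{2N^2}$ if $q\geq2\cdot4^l$. At the next stage, $\rho$ is the product of $Z_\mu(y')$, a fixed polynomial in $y_0$, and $\kappa(U(y')y_0)$. Multiplication by a polynomial does not enlarge the spectrum, so that $\rho\in\dF$. The construction is thus legitimate for $q$ large.

\emph{Decomposition.} By the addition formula in \eqref{A1},
\begin{multline}\label{Dec}
\Psi_\mu(\bX_t)=\theta_t^{\,j}\,\Psi_{\mu'}(\bX_{t-1})+\theta_t^{\,j}\,\nu_\mu(\bX_{t-1})\\
+\sum_{i=1}^j\binom jiH_i(\veps_t)\,(\theta_tX_{t-1})^{j-i}Z_\mu(\bX_{t-1}).
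\end{multline}
We check that every term is square-integrable. For $\mu=(1)$ and $\mu=(1,1)$, we use $|\nu_{(1)}|\leq CW_q$ and
\begin{equation}\label{Z1}
|Z(y)|\leq C\big(\min(U(y'),|y_0|^{-1})+W_q(y)\big).
\end{equation}
The conditional density of $X_t$ given $\cF_{t-1}$ is bounded, and $\int\min(U,|x|^{-1})^2dx=4U$. Hence $\dE[Z(\bX_t)^2]\leq C(1+\dE|X_0|)$. For the other admissible $\mu$, we iterate \eqref{Zmu} and \eqref{Dec}. Each term is bounded by a finite sum of products made of at most $|\mu|$ factors $U(\bX_u)\in L^{2|\mu|+1}$, at most one factor $W_q(\bX_u)$, and a polynomial in the $|\veps_u|$. H\"older's inequality and \eqref{Wmom} apply when $q$ is large in terms of $|\mu|$.

It follows that $\xi_t^\mu$ is the sum of $\theta_t^{\,j}\xi_{t-1}^{\mu'}$, of $\theta_t^{\,j}\nu_\mu(\bX_{t-1})$ and of a square-integrable martingale difference. Proposition \ref{PropV}(ii), \eqref{Wmom} and \eqref{Cond} give \eqref{Mix} by induction. Letting $k\to\infty$ shows that $\dE[\xi_t^\mu\,|\,\Theta]=0$. \qed

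\subsection{Proof of Theorem \ref{ThmRisk} and Corollary \ref{CorMinimax}}\label{PrRisk}

Take $Z$ and $\nu=\nu_{(1)}$ as above, with $d=1$ and $q$ depending only on $K$. We have
\begin{align*}
Z_{t-1}X_t-\theta_t&=\theta_t\,\nu(\tX_{t-1})+Z_{t-1}\veps_t,\\
Z_{t-2}X_t-\theta_t\theta_{t-1}&=\theta_t\,(Z_{t-2}X_{t-1}-\theta_{t-1})+Z_{t-2}\veps_t.
\end{align*}
Let $\eta_t=c_t\,\nu(\tX_t)$, where $c_t$ is a function of $\Theta$ bounded by $K^2$. By \eqref{Wmom} and \eqref{Cond}, $\|\dE[\eta_t|\cF_{t-k}]\|_2\leq C2^{-k}$ for $0\leq k\leq t$. As usual for mixingales \cite{McL}, we write
$$
\eta_t=\dE[\eta_t|\cF_0]+\sum_{k<t}\big(\dE[\eta_t|\cF_{t-k}]-\dE[\eta_t|\cF_{t-k-1}]\big).
$$
For fixed $k$ the summands are orthogonal in $t$, so that $\|\sum_{t<n}\eta_t\|_2\leq C\sqrt n$. The other terms are martingale differences. The left-hand side in Theorem \ref{ThmRisk} is therefore at most $C(n+\sum_{t<n}\dE[Z_t^2])$.

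By \eqref{Z1}, $Z_0$ is bounded, because $U(\tX_0)\leq C(1+|X_0|)$. For $t\geq1$, put $U_t=U(\tX_{t-1})$ and $a_t=\theta_tX_{t-1}$. Then
\begin{align*}
\dE\big[\min(U_t,|X_t|^{-1})^2\,\big|\,\cF_{t-1}\big]&\leq1+4U_t\sup_{|x|\leq1}\varphi(x-a_t)\\
&\leq C\big(1+(N(\tX_{t-1})-|a_t|)_+\big).
\end{align*}
With $d_u=(|X_{u-1}|-|X_u|)_+$, we have $|X_{t-1-k}|\leq|X_t|+d_t+\dots+d_{t-k}$. Since $|a_t|\geq|X_t|-|\veps_t|$,
$$
(N(\tX_{t-1})-|a_t|)_+\leq|\veps_t|+\sum_{k<t}2^{-k}d_{t-k}.
$$
Finally, the total descent of $|X|$ is at most its initial value plus its total ascent:
$$
\sum_{u=1}^nd_u\leq|X_0|+\sum_{u=1}^n\big((|\theta_u|-1)_+|X_{u-1}|+|\veps_u|\big).
$$
These bounds, with \eqref{Z1} and \eqref{Wmom}, prove the theorem.

The upper bound of the corollary is the case $K=1$. For the lower bound, compare $\theta_t\equiv0$ with $\theta_t\equiv n^{-1/2}$. The Kullback--Leibler divergence of the first law with respect to the second is $(n-1)/(2n)$. Their total variation distance is thus at most $1/2$, and Le Cam's two-point bound gives a risk of at least $c/n$. \qed

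\subsection{Proof of Theorem \ref{ThmCLT}}\label{PrCLT}

We take $q$ large in terms of $K$, $L$ and $\cM$. Let $\chi$ be a real even Schwartz function with $0\leq\wh\chi\leq1$ and $\wh\chi=1$ on $[-1,1]$. Then $x^2\chi(x)$ has no frequency in $[-1,1]$. With $U=U(y')$, define
\begin{gather*}
\rho_*(y)=Uy_0^2\,\chi(Uy_0),\qquad G(y)=U\chi(Uy_0)-y_0^{-2}\,V\rho_*(y),\\
\nu_*=\rho_*-V\rho_*=y_0^2\,G,\qquad\Psi_*(y)=(y_0^2-1)\,G(y').
\end{gather*}
For $q$ large, $|\rho_*|\leq1/q$ and $\|\rho_*\|_\dF\leq1$. Proposition \ref{PropV} then gives, for all $k\geq0$,
\begin{equation}\label{Star}
[\nu_*]_{k,q}\leq2^{1-k}/q,\qquad|G-U\chi(Uy_0)|\leq W_q/q,\qquad|y_0G|\leq CW_q.
\end{equation}
For $\tau\in[L^{-2},L^2]$, let $\varphi_\tau$ be the density of $\tau\zeta$. By Fourier inversion and by boundedness of $\varphi_\tau$, uniformly in $x$ and in $U\geq q^{11}$,
\begin{equation}\label{Ker}
\big|\dE[U\chi(U(x+\tau\zeta))]-\varphi_\tau(x)\big|\leq1/q,\qquad\dE[U^2\chi^2(U(x+\tau\zeta))]\leq CU.
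\end{equation}
Put $\xi_t^*=\Psi_*(\bX_t)$. Then
\begin{equation}\label{DecStar}
\xi_t^*=\theta_t^2\,\nu_*(\bX_{t-1})+G(\bX_{t-1})\,(2\theta_tX_{t-1}\veps_t+\veps_t^2-1),
\end{equation}
so that $\xi_t^*$ satisfies \eqref{Mix} as well. We treat $*$ as one more multi-index, with $\theta_t^{\,*}=0$ and $A_{*,n}=B_n$. Following Gordin \cite{Gor}, set
$$
D_t^\mu=\sum_{u\geq t}\big(\dE[\xi_u^\mu|\cF_t]-\dE[\xi_u^\mu|\cF_{t-1}]\big)\qquad\text{and}\qquad b_\mu=\dE[D_0^\mu(\veps_0^2-1)].
$$
By \eqref{Mix}, $(D_t^\mu)$ is a stationary sequence of square-integrable martingale differences, and $\sum_{t=1}^n(\xi_t^\mu-D_t^\mu)$ is bounded in $L^2$. The pair $(\theta_t,\veps_t)$ is ergodic, being made of an ergodic sequence and an independent i.i.d. one.

\begin{lem}\label{LemLin}
For every deterministic sequence $v_n=1+O(n^{-1/2})$,
$$
\sqrt n\Big(A_{\mu,n}(v_n)-\frac1n\sum_{t=1}^n\theta_t^{\,\mu}\Big)=\frac1{\sqrt n}\sum_{t=1}^nD_t^\mu-b_\mu\sqrt n\,(v_n-1)+o_\dP(1).
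$$
\end{lem}
\begin{proof}
Consider first $v_n=1$. It suffices to show that $\sum_t|\Psi_\mu(\bX_t)-\Psi_\mu(\tX_t)|<\infty$ a.s. Let $\Psi_\mu^m$ be obtained by using $V^m$ instead of $V$ at each stage. Proposition \ref{PropV} and the induction leading to \eqref{Env} show that $|\Psi_\mu-\Psi_\mu^m|\leq2^{-m}\Gamma$, with $\Gamma$ of the form \eqref{Env}. They also show that $\Psi_\mu^m$ is $(m+c)$--local for some $c$ depending only on $\mu$.

We have $N(\bX_t)=N(\tX_t)$ whenever $|X_t|\geq2^{-t}N(\bX_0)$. By the Borel--Cantelli lemma, applied conditionally on $\cF_0$, this holds for all large $t$. Hence $\Psi_\mu^m(\bX_t)=\Psi_\mu^m(\tX_t)$ for $m=\lfloor t/2\rfloor$ and $t$ large. Moreover $\Gamma(\bX_t)+\Gamma(\tX_t)$ grows at most polynomially, since $N$ and $W_q$ are dominated along both sequences by integrable stationary processes. The series therefore converges.

For a general $v_n$, put $\tau_n=1/v_n$ and fix $\eta>0$. Expanding in Hermite polynomials, we approximate $D_0^\mu$ within $\eta$ in $L^2$ by a finite sum $\wt D_0$ of terms
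$$
c(\Theta)\,H_{i_0}(\veps_0)\cdots H_{i_k}(\veps_{-k}),\qquad\text{with $c$ bounded and }i_0\geq1.
$$
Let $\wt D_t$ be its shifts, and write $\wt D_t(\tau)$ when the noise is multiplied by $\tau$. Consider
$$
R_n=\sqrt n\Big(A_{\mu,n}(1)-\frac1n\sum_{t=1}^n\theta_t^{\,\mu}\Big)-\frac1{\sqrt n}\sum_{t=k+1}^n\wt D_t
$$
as a function of $\Theta$ and $X=(X_0,\dots,X_n)$. By the first part, $\limsup\dP(|R_n(X)|>2\sqrt\eta)\leq\eta$. Given $\Theta$, the vector $X$ is centered Gaussian. The law of $\tau_nX$ thus has a density with respect to that of $X$, whose second moment is $(1-(\tau_n^2-1)^2)^{-(n+1)/2}=O(1)$. By the Cauchy--Schwarz inequality,
$$
\limsup\dP\big(|R_n(\tau_nX)|>2\sqrt\eta\big)\leq C\sqrt\eta.
$$
Since $\wt D_t(\tau)$ is a polynomial in $\tau$, the ergodic theorem gives
$$
\frac1{\sqrt n}\sum_{t=k+1}^n\big(\wt D_t(\tau_n)-\wt D_t\big)=\wt b\,\sqrt n\,(\tau_n-1)+o_\dP(1),
$$
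where
$$
\wt b=\frac{d}{d\tau}\dE[\wt D_0(\tau)]\Big|_{\tau=1}=\dE\Big[\wt D_0\sum_{i=0}^k(\veps_{-i}^2-1)\Big]=\dE[\wt D_0(\veps_0^2-1)].
$$
As $|\wt b-b_\mu|\leq\sqrt2\,\eta$, letting $\eta\to0$ ends the proof.
\end{proof}

In the next lemma we return to the original scale. The constant $b_*$ is always that of the normalized process $X_t/\sigma$.

\begin{lem}\label{LemScale}
If $q$ is large in terms of $K$ and $L$, then $b_*>0$ and $\bar v_n-\sigma=O_\dP(n^{-1/2})$.
\end{lem}
\begin{proof}
By (H$_4$) and Markov's inequality,
$$
p=\dE[\varphi(\theta_1X_0/\sigma)]\geq p_0=\varphi(2KL^2)/2.
$$
The second term of \eqref{DecStar} contributes $2\,\dE[G(\bX_0/\sigma)]$ to $b_*$, which is at least $2p-6/q$ by \eqref{Star} and \eqref{Ker}. By \eqref{Cond} and \eqref{Star}, the contribution of the first term is bounded by an absolute multiple of $K^2/q$. Thus $b_*>0$.

Fix $v\in[1/L,L]$. Put $\tau=\sigma/v$, $Y_t=X_t/v$, $\bY_t=\tX_t/v$ and $e_t=\veps_t/v$. Then $W_q(\bY_t)\leq W_t^*$, where
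$$
W_t^*=\exp\Big(\frac{L^2}q\sum_{k\geq0}8^{-k}\veps_{t-k}^2\Big)
$$
is stationary, does not depend on $v$, and has second moment at most $2$. We have
$$
\Psi_*(\bY_t)=(\tau^2-1)\,G(\bY_{t-1})+\theta_t^2\,\nu_*(\bY_{t-1})+G(\bY_{t-1})(2\theta_tY_{t-1}e_t+e_t^2-\tau^2).
$$
By \eqref{Star}, \eqref{Ker} and (H$_4$), the last term is a martingale difference bounded in $L^2$. For the same reasons, $G(\bY_t)$ is bounded in $L^2$ for $t\geq1$, and
$$
\big|\dE[G(\bY_t)\,|\,\cF_{t-1}]-\tau^{-1}\varphi(\theta_tX_{t-1}/\sigma)\big|\leq3W_{t-1}^*/q.
$$
For the middle term, let $f_{t,0}=\nu_*$ and $f_{t,k+1}=P_{\theta_{t-k}}f_{t,k}$. Then $|f_{t,k}|\leq2^{1-k}W_q/q$ and
$$
\nu_*(\bY_t)=f_{t,t}(\bY_0)+\sum_{k<t}\big(f_{t,k}(\bY_{t-k})-f_{t,k+1}(\bY_{t-k-1})\big).
$$
The operator $P_a$ integrates against $\varphi$, whereas $e_{t-k}$ has density $\varphi_\tau$. The conditional mean of the $k$--th summand given $\cF_{t-k-1}$ is therefore bounded by
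$$
\frac{2^{1-k}}q\,W^*_{t-k-1}\int e^{x^2/q}\,|\varphi_\tau(x)-\varphi(x)|\,dx\leq C_L\,\frac{2^{-k}}q\,|\tau-1|\,W^*_{t-k-1},
$$
where $C_L$ depends only on $L$. Once centered, the summands are orthogonal in $t$ for fixed $k$, with norms $O(2^{-k})$. Altogether,
$$
B_n(v)=(\tau-\tau^{-1})\,p_n+r_n(v)+M_n(v),
$$
where $p_n=n^{-1}\sum_{t=1}^{n-1}\varphi(\theta_tX_{t-1}/\sigma)\to p$ a.s., and
$$
|r_n(v)|\leq\frac{C_2}q\,|\tau-1|\,\frac1n\sum_{t=0}^nW_t^*,\qquad\sup_v\dE[M_n(v)^2]\leq\frac Cn.
$$
The constant $C_2$ depends on $K$ and $L$ but not on $q$. Take $q\geq12C_2/p_0$ and note that $|\tau-\tau^{-1}|\geq|\tau-1|$. By the ergodic theorem, there is $c>0$ such that, with probability tending to one and for all $v$,
$$
c\,|v-\sigma|-|M_n(v)|\leq|B_n(v)|\leq C\,|v-\sigma|+|M_n(v)|.
$$
The grid point closest to $\sigma$ shows that $B_n(\bar v_n)=O_\dP(n^{-1/2})$. For $x\geq1$, we sum Chebyshev's inequality over the grid points $v$ with $\sqrt n\,|v-\sigma|>x$. The probability that one of them satisfies $|M_n(v)|>c\,|v-\sigma|/2$ is at most $C/x$. This proves that $\sqrt n\,(\bar v_n-\sigma)$ is tight.
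\end{proof}

We conclude with Le Cam's discretization device, see \cite[Sec. 5.7]{vdV}. With arbitrarily high probability, $\bar v_n$ and $\bar v_n^+$ belong to a bounded number of deterministic grid points at distance $O(n^{-1/2})$ from $\sigma$. After rescaling, Lemma \ref{LemLin} therefore applies at both points. The fraction in \eqref{Est} tends to $b_\mu/b_*$ in probability, and the terms in $\bar v_n-\sigma$ cancel. With $\bar D_t^\mu=D_t^\mu-(b_\mu/b_*)D_t^*$, we obtain
\begin{equation}\label{Lin}
\sqrt n\,(\wh m_{\mu,n}-m_\mu)=\frac1{\sqrt n}\sum_{t=1}^n\bar D_t^\mu+\frac1{\sqrt n}\sum_{t=1}^n(\theta_t^{\,\mu}-m_\mu)+o_\dP(1).
\end{equation}
Let $\Sigma$ be the covariance of $(\bar D_0^\mu)_{\mu\in\cM}$. By the ergodic theorem, the predictable variation of the first term converges a.s. to $\Sigma$, and the conditional Lindeberg condition holds a.s. Since $\Theta$ is $\cF_0$--measurable, these facts and the martingale property also hold conditionally on almost every value of $\Theta$. By the martingale central limit theorem \cite[Cor. 3.1]{HH}, the conditional law of the first term given $\Theta$ tends a.s. to $\cN(0,\Sigma)$. This proves the first assertion.

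A bounded stationary sequence with summable strong mixing coefficients satisfies the central limit theorem with its long-run variance \cite{Ibr}. Under (H$_5$), the second term of \eqref{Lin} thus tends to $\cN(0,\Sigma_\Theta)$. It is a function of $\Theta$, so that the two limits are independent. \qed

\subsection{Proof of Theorem \ref{ThmTest}}\label{PrTest}

By stationarity, \eqref{Lin} holds on each batch. The conditional central limit theorem used above applies to any linear combination of the $\ell$ martingale sums. The $\ell$ sums involving only $\Theta$ are asymptotically independent by (H$_5$), as one sees by deleting $\lfloor n^{1/4}\rfloor$ bounded terms at the end of each batch. By the Delta method, the variables $\sqrt{n'}\,(\wh\gamma^{\,(i)}-\gamma(h))$ converge jointly to $\ell$ independent $\cN(0,\omega^2)$ variables, where
$$
\omega^2\geq\dE[\bar D^2]\qquad\text{and}\qquad\bar D=\bar D_0^{\mu_h}-2\theta\bar D_0^{(1)}.
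$$
It only remains to show that $\bar D$ is not a.s. zero.

Fix a value of $\Theta$ for which $\sum_k2^{-k}\,\dE[|X_{-k}|\,|\,\Theta]<\infty$, which is the case almost surely. The process is then Gaussian and every $N(\bX_t)$ has all its moments. This remains true when $\theta_0$ is replaced by any $a\in[-K,K]$. For each of these deterministic sequences, \eqref{Wmom}, \eqref{Cond}, \eqref{Dec} and \eqref{DecStar} show that $\Psi_\mu(\bX_u)$ has expectation $\theta_u^{\,\mu}$. The replacement changes the law of the process by the density
$$
\exp\big((a-\theta_0)\,\veps_0X_{-1}-(a-\theta_0)^2X_{-1}^2/2\big),
$$
which is differentiable in $L^2$ at $a=\theta_0$. Differentiating, from one side if $|\theta_0|=K$, gives
$$
\dE[\xi_u^\mu\,\veps_0X_{-1}\,|\,\Theta]=\frac{\partial\theta_u^{\,\mu}}{\partial\theta_0},
$$
which is zero for $\mu=*$. The variable $\veps_0X_{-1}$ is $\cF_0$--measurable and centered given $\cF_{-1}$. Summing over $u\geq0$, we thus find
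$$
\dE[\bar D\,\veps_0X_{-1}\,|\,\Theta]=\theta_{-h}+\theta_h-2\theta.
$$
If $\bar D=0$, then $\theta_{t+2h}-\theta=-(\theta_t-\theta)$ for all $t$. Hence $\gamma(4hk)=\gamma(0)>0$ for every $k$, which contradicts (H$_5$). So $\omega^2>0$, and the continuous mapping theorem ends the proof. \qed

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

From $H_j(x)=\dE[(x+\mathrm{i}\zeta)^j]$, one gets the classical identities
\begin{equation}\label{A1}
\dE[H_j(x+\zeta)]=x^j\qquad\text{and}\qquad H_j(x+z)=\sum_{i=0}^j\binom jix^{j-i}H_i(z).
\end{equation}
Minkowski's inequality and $\|\zeta\|_j\leq\sqrt j$ give
\begin{equation}\label{A2}
|H_j(x)|\leq(|x|+\sqrt j)^j.
\end{equation}
For $x\geq0$, the Cauchy--Schwarz inequality with weights $2^{-j}$ yields
\begin{equation}\label{A3}
\sum_{j\geq0}\frac{x^j}{\sqrt{j!}}\leq\sqrt2\,e^{x^2}.
\end{equation}
Finally, $(u+v)^j\leq(2u)^j+(2v)^j$ for $u,v\geq0$, and $j^j\leq e^jj!$. Hence, for $x\geq0$ and $0\leq\beta\leq1/16$,
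\begin{equation}\label{A4}
\sum_{j\geq0}\frac{\big(\sqrt2\,(x+\beta\sqrt j)\big)^j}{\sqrt{j!}}\leq\sqrt2\,e^{8x^2}+\sum_{j\geq0}\big(2\sqrt{2e}\,\beta\big)^j\leq4\,e^{8x^2}.
\end{equation}

\begin{thebibliography}{99}

\bibitem{Andel} J. And\v{e}l. Autoregressive series with random parameters. \emph{Math. Operationsforsch. Statist.}, 7:735--741, 1976.

\bibitem{AH} A. Aue and L. Horv\'ath. Quasi-likelihood estimation in stationary and nonstationary autoregressive models with random coefficients. \emph{Statist. Sinica}, 21:973--999, 2011.

\bibitem{Brandt} A. Brandt. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Adv. Appl. Probab.}, 18:211--220, 1986.

\bibitem{DMR} R. Douc, E. Moulines and T. Ryd\'en. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Ann. Statist.}, 32:2254--2304, 2004.

\bibitem{Gor} M. I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 10:1174--1176, 1969.

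\bibitem{GP} B. S. Graham and J. L. Powell. Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica}, 80:2105--2152, 2012.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Ibr} I. A. Ibragimov. Some limit theorems for stationary processes. \emph{Theory Probab. Appl.}, 7:349--382, 1962.

\bibitem{IM} R. Ibragimov and U. K. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.}, 28:453--468, 2010.

\bibitem{Lee} W. Lee. Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

\bibitem{McL} D. L. McLeish. A maximal inequality and dependent strong laws. \emph{Ann. Probab.}, 3:829--839, 1975.

\bibitem{Mies} F. Mies. Functional estimation and change detection for nonstationary time series. \emph{J. Amer. Statist. Assoc.}, 118, 2023. arXiv:2212.00447.

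\bibitem{Naz} F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.}, 5:663--717, 1994.

\bibitem{NQ} D. F. Nicholls and B. G. Quinn. \emph{Random Coefficient Autoregressive Models: An Introduction}. Lecture Notes in Statistics 11, Springer, 1982.

\bibitem{PS1} F. Pro\"ia and M. Soltane. A test of correlation in the random coefficients of an autoregressive process. \emph{Math. Methods Statist.}, pages 119--144, 2018. arXiv:1606.06772.

\bibitem{PS2} F. Pro\"ia and M. Soltane. Comments on the presence of serial correlation in the random coefficients of an autoregressive process. \emph{Statist. Probab. Lett.}, 170, 2021. arXiv:2005.13951.

\bibitem{Tjo} D. Tj{\o}stheim. Some doubly stochastic time series models. \emph{J. Time Ser. Anal.}, 7:51--72, 1986.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

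\end{thebibliography}

\end{document}
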